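# Information Lower Bounds for SGD on Generic $C^2$ Losses: A Limit of the Gaussian Approximation Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian approximation method replaces the stationary law of SGD by a Gaussian surrogate that is close in Wasserstein distance, and then bounds the KL complexity of the surrogate. We show that, for $C^2$ losses, this comparison cannot be strengthened to total variation or KL divergence. Consider the one-dimensional loss $f(\theta)-z\theta$ with $1/2<f''<2$, and minibatches drawn with replacement. For Baire-generic $f$, at every rational step size up to $1/4$ and every batch size, training sets with rational entries in $[-1,1]$ have singular stationary laws. These laws are mutually singular whenever the empirical distributions differ. One stationary iterate therefore determines such a training set of known size, up to order. This holds even if $f''$ is required to have modulus of continuity $O(\log^{-s}(1/t))$ for every $s<1$. We also determine the precision at which the leak appears. For $n$ random signs, batch size one and Gaussian output noise of size $\exp(-n^\gamma)$, the mutual information tends to zero when $0<\gamma<1$. When $\gamma\ge1$ it is at most $\frac12(\min\{\gamma,2\}-1)\log n+O(1)$, and generic losses attain this coefficient along a subsequence at every rational step size. The lower bounds do not cover exactly quadratic losses or Hölder continuous Hessians.

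**Keywords:** stochastic gradient descent, Gaussian approximation, PAC-Bayes, singular measures

## 1 Introduction

Let $P_S$ be the stationary law of constant-step SGD on a training set $S$. Yang, Chen and Mo [1] study generalization through a Gaussian surrogate $\hat P_S$, built from the quadratic model of the loss at its minimizer. Their Proposition 1 compares $P_S$ with $\hat P_S$ in Wasserstein distance, their Lemma 2 pays for this replacement, and their Lemma 3 bounds the KL divergence between $\hat P_S$ and a prior.

A natural improvement would be to prove the approximation in total variation or KL divergence. One could then hope to apply PAC-Bayes bounds to SGD itself, and to conclude that minibatch noise hides the data as Gaussian noise would. We show that this improvement fails for arbitrarily small $C^2$ perturbations of the quadratic model. The failure occurs with one parameter and bounded gradient noise that does not depend on the iterate.

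Our contributions concern the loss $f(\theta)-z\theta$, under the assumptions of Section 3.

1. **Exact recovery.** For generic $f$, rational data and rational step sizes, a single draw from $P_S$ almost surely determines the empirical distribution of $S$ (Theorem 1). One $f$ works for all such data, all such step sizes and all batch sizes. Examples exist in every dimension (Corollary 2).
2. **A PAC-Bayes separation.** For these losses, the KL complexity of $P_S$ can be of order $n\log n$ for every prior, while that of $\hat P_S$ is bounded (Corollary 1).
3. **A sharp precision threshold.** For binary data and batch size one, we bound the information that survives output noise of size $\exp(-n^\gamma)$. At rational step sizes, generic losses attain the leading coefficient along a subsequence (Theorem 2).

All three results come from one construction. A small perturbation of the loss makes the low-order digits of the iterate compute a long running average of the trajectory, while the leading digits are essentially unaffected.

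## 2 Related Work

**Gaussian approximation.** Weak Gaussian limits for constant-step algorithms are classical [2]. Recent Wasserstein bounds appear in [3], and the sharp rate for Lipschitz Hessians in [4]. Li and Wu [5] prove convergence in total variation for least squares with Gaussian regression errors. In our setting the noise comes from a finite training set and is discrete.

**Information lower bounds.** Neu et al. [6] analyze SGD through a noisy surrogate. Limitations of information-theoretic bounds in convex optimization are proved in [7, 8], using growing dimension. The one-dimensional lower bound of [9] concerns threshold classification. Those works also treat other algorithms or surrogates. Ours concerns SGD, but needs only one strongly convex coordinate and gives exact recovery. Hyland and Tople [10] study empirically whether the randomness of SGD acts as a Gaussian privacy mechanism. Song et al. [11] hide data in model parameters, including their low-order bits, by modifying training in a data-dependent way. Here $f$ is fixed before the data are drawn, and the algorithm is ordinary SGD.

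**Singular stationary laws.** For $f(\theta)=\theta^2/2$, the data $\{-1,1\}$ and batch size one, $P_S$ is a scaled Bernoulli convolution. It is singular when $(1-\alpha)^{-1}$ is a Pisot number below $2$ [12], and absolutely continuous for almost every step size $\alpha<1/2$ [13]. Pisot numbers do not accumulate at $1$, so they give no examples with arbitrarily small steps. The criterion that compares entropy with contraction [14] also gives none for a fixed nonconstant training set.

The closest precedents for our genericity statement are the theorems of Quas [15] and Avila and Bochi [16], which exclude absolutely continuous invariant probabilities for $C^1$-generic deterministic maps. Generic singularity for random interval homeomorphisms is proved in [17, 18], in topologies that do not control derivatives throughout the interval. We control the derivative and its modulus of continuity, apply the same perturbation to all the overlapping maps, and also obtain mutual singularity.

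The proof borrows three tools: almost invariant sets, as in the Rokhlin lemma for amenable groups [19]; min-wise hashing [20]; and the averaging argument of stochastic approximation [21].

## 3 Preliminaries

Let $\Theta=[-3,3]$ and $g=f'$. Call $g\in C^1(\Theta)$ **admissible** if
$$|g(0)|<\tfrac12,\qquad \tfrac12<g'<2.$$
Given $S=(z_1,\dots,z_n)\in[-1,1]^n$, a step size $\alpha\in(0,1/4]$ and a batch size $b$, SGD is
$$\theta_{t+1}=\Phi_{u_t}(\theta_t),\qquad \Phi_u(x)=x-\alpha g(x)+\alpha u. \tag{1}$$
The $u_t$ are independent, and each is the mean of $b$ draws with replacement from $S$.

Each $\Phi_u$ maps $\Theta$ into itself and has derivative between $1/2$ and $\kappa:=1-\alpha/2$. Hence (1) has a unique stationary law $P_{g,\mu}$ for every noise law $\mu$ on $[-1,1]$. We write $P_S$ when $\mu$ is the minibatch law of $S$, and $\nu_S$ for the empirical distribution of $S$.

For a finite set $U\subset\mathbb Q\cap[-1,1]$ and $q>0$, let $\mathcal M(U,q)$ be the set of laws on $U$ that have at least two atoms of mass at least $q$.

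**Lemma 1.** *Let $g,\tilde g$ be admissible.*

*(1) Their stationary chains, driven by the same noise, differ by at most $2\|g-\tilde g\|_\infty$. The law $P_{g,\mu}$ is weakly continuous in $g$ for the uniform norm, in $\alpha$, and in the positions of the atoms of a finitely supported $\mu$.*

*(2) There are an integer $k\ge3$ and a constant $C$, depending only on $\alpha,U,q$, such that $P_{g,\mu}(I)\le C|I|^{3/k}$ for every interval $I$ and every $\mu\in\mathcal M(U,q)$.*

*(3) For fixed $g$ and $\alpha$, the law $P_{g,\mu}$ determines $\mu$. For fixed $b$, the minibatch law determines $\nu_S$.*

Let $\bar z$ and $s_S^2$ be the mean and variance of $\nu_S$. Put $\theta_S^*=g^{-1}(\bar z)$ and $H_S=g'(\theta_S^*)$. The Gaussian surrogate is
$$\hat P_S=\mathcal N\Big(\theta_S^*,\ \frac{\alpha s_S^2}{bH_S(2-\alpha H_S)}\Big).$$
Define $\hat P_{\mathcal D}$ in the same way from a data distribution $\mathcal D$ on $[-1,1]$. The following standard facts show that the surrogate behaves as expected for all our losses.

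**Lemma 2.** *Let $g$ be admissible.*

*(1) For fixed $S$ and $b$, we have $W_1(P_S,\hat P_S)=o(\sqrt\alpha)$ as $\alpha\to0$.*

*(2) Let $S\sim\mathcal D^n$, where $\mathcal D$ has variance at least $s_0^2>0$. With probability at least $1-\eta-Ce^{-cn}$,*
$$D_{\rm KL}(\hat P_S\|\hat P_{\mathcal D})\le C\Big(1+\frac{b\log(2/\eta)}{n\alpha}\Big),$$
*where $C,c>0$ depend only on $s_0$.*

**The space of losses.** For $0<s<1$, define
$$[h]_s=\sup_{0<|x-x'|\le1/e}|h(x)-h(x')|\,\log^s\frac1{|x-x'|}.$$
Let $\mathcal X$ consist of the $g\in C^1(\Theta)$ with $[g']_s<\infty$ for all $s<1$. With these seminorms and the $C^1$ norm, $\mathcal X$ is a Fréchet space. Its admissible elements form an open set $\mathcal G$. A property is **generic** if it holds on a dense $G_\delta$ subset of $\mathcal G$.

Smooth functions are dense in $\mathcal X$. Indeed, extending $g'$ by constants and mollifying does not increase any seminorm, and $[h]_s\le(2\|h\|_\infty)^{1-s/s'}[h]_{s'}^{s/s'}$ for $s<s'$.

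We will use the bound
$$\|h\|_\infty\le A,\quad \operatorname{Lip}(h)\le AB,\quad B\ge e\quad\Longrightarrow\quad[h]_s\le2A\log^sB. \tag{2}$$
For distances above $1/B$ it follows from the uniform bound. For smaller distances it follows from the Lipschitz bound, since $t\log^s(1/t)$ increases on $(0,1/e]$.

## 4 Lower Bounds for the True SGD Law

### 4.1 Storing an Average in One Iterate

The main construction makes one approximate sample from the stationary law reveal an expectation under that law.

**Proposition 1.** *Fix an admissible $g\in C^\infty(\Theta)$, a rational $\alpha\in(0,1/4]$, a class $\mathcal M(U,q)$ and $\psi\in C^\infty(\Theta)$. For every large integer $N$ and every finitely supported distribution $\Pi$ on $\mathcal M(U,q)$, there are $g_N\in\mathcal G$ and a Borel function $d_N:\mathbb R\to\mathbb R$ with the following properties. All constants and limits are uniform in $\Pi$.*

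*(1) $g_N\to g$ in $\mathcal X$.*

*(2) $d_N$ maps the uniform law on $\Theta$ to the standard Cauchy law.*

*(3) Draw $\mu\sim\Pi$ and then $\theta\sim P_{g_N,\mu}$. With probability $1-o(1)$,*
$$\Big|d_N(x)-\int\psi\,dP_{g_N,\mu}\Big|\le\frac{C\log^2N}{\sqrt N}\qquad\text{whenever }|x-\theta|\le e^{-N\log^5N}.$$

The idea is to find a rapidly varying phase $y(\theta)\in\mathbb T=\mathbb R/\mathbb Z$ that most SGD steps leave unchanged, whichever minibatch is drawn. A small perturbation can then steer this phase. The next lemma says where it settles.

**Lemma 3.** *Let $(\theta_t)$ be a stationary chain (1) with admissible $g$. Let $\psi$ be Lipschitz, let $y:\Theta\to\mathbb T$ be Borel, and put $y_t=y(\theta_t)$ and $a=\mathbb E\psi(\theta_0)$. Define*
$$v(x,y)=\sin2\pi y-\psi(x)\cos2\pi y,\qquad w(y)=\sin2\pi y-a\cos2\pi y.$$
*For $0<\varepsilon\le\delta\le1/2$, let $\beta=\mathbb P\big(y_1\ne y_0+\varepsilon v(\theta_0,y_0)\big)$. Then*
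$$\mathbb P(|w(y_0)|>\delta)\le C\Big(\frac{\varepsilon}{\delta^2}+\frac{\beta\log(1/\delta)}{\varepsilon}\Big),$$
*where $C$ depends only on $\alpha$ and $\psi$.*

When $w(y_0)$ is small, $\tan2\pi y_0$ is close to $a$. This gives the decoder $d_N$.

### 4.2 Exact Recovery

**Theorem 1.** *For generic $g\in\mathcal G$, the following holds simultaneously for all rational $\alpha\in(0,1/4]$ and all batch sizes $b$. There are pairwise disjoint, Lebesgue-null Borel sets $A_\nu$, depending on $g,\alpha,b$ and indexed by the empirical distributions on $\mathbb Q\cap[-1,1]$, such that*
$$P_S(A_{\nu_S})=1$$
*for every finite training set $S$ with entries in $\mathbb Q\cap[-1,1]$.*

For every nonconstant rational $S$, it follows that $d_{\rm TV}(P_S,\hat P_S)=1$ at all rational step sizes, and both KL divergences are infinite. The Wasserstein approximation of Lemma 2 holds for the same loss.

The theorem is not a consequence of the atoms that a finite run has when started from a fixed point. Total variation is weakly lower semicontinuous. So if $\nu_S\ne\nu_{S'}$, the distance between the laws of the two $T$-th iterates tends to $1$ from any initial distribution on $\Theta$, including one with a smooth density.

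Write $\operatorname{Ent}$ for the Shannon entropy of a discrete random object.

**Corollary 1.** *Let $g,\alpha,b$ be as in Theorem 1. Let $\mathcal D$ be a distribution on $\mathbb Q\cap[-1,1]$, let $S\sim\mathcal D^n$ and $\theta\sim P_S$, and let $\pi$ be any prior that does not depend on $S$.*

*(1) We have $I(S;\theta)=\operatorname{Ent}(\nu_S)\le\mathbb E\,D_{\rm KL}(P_S\|\pi)$, where $\nu_S$ is regarded as a random object. These quantities are infinite if $\mathcal D$ has infinite entropy.*

*(2) If $\mathcal D$ is uniform on $J$ points, then with probability at least $1-\eta$,*
$$D_{\rm KL}(P_S\|\pi)\ge n\log(J/n)-\log(1/\eta).$$

For example, take $J=n^2$ equally spaced points spanning $[-1,1]$, and fix $\alpha,b,\eta$. With high probability the true complexity is at least $n\log n-O(1)$ for any given prior. By Lemma 2, the surrogate complexity is $O(1)$.

**Corollary 2.** *Let $p\ge2$, let $\mathbf H$ be a symmetric $p\times p$ matrix with spectrum in $(1/2,2)$, and let $\eta>0$. There is $f\in C^2(\mathbb R^p)$ with $\sup\|\nabla^2f-\mathbf H\|<\eta$ such that the conclusion of Theorem 1 holds for the loss $f(\boldsymbol\theta)-\langle\mathbf z,\boldsymbol\theta\rangle$ and all training sets of rational vectors in the unit ball.*

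### 4.3 Output Noise and the Precision Threshold

Exact recovery uses all the digits of $\theta$. We now ask how many digits are needed for a leak. Let $S$ consist of $n$ independent uniform signs, let $b=1$ and $\theta\sim P_S$, and let $Z$ be an independent standard Gaussian. Define
$$I_n(g,\alpha,\gamma)=I\big(S;\ \theta+e^{-n^\gamma}Z\big),\qquad \tau(\gamma)=\frac{\min\{\gamma,2\}-1}{2}.$$

**Theorem 2.** *(1) Let $g$ be admissible and $\alpha\in(0,1/4]$. If $0<\gamma<1$, then $I_n\to0$. If $\gamma\ge1$, then*
$$I_n\le\tau(\gamma)\log n+C(\alpha,\gamma).$$

*(2) For generic $g\in\mathcal G$, every rational $\alpha\in(0,1/4]$ and every $\gamma\ge1$,*
$$\limsup_{n\to\infty}\frac{I_n(g,\alpha,\gamma)}{\log n}=\tau(\gamma).$$

Here $\operatorname{Ent}(\nu_S)=\frac12\log n+O(1)$. Along suitable subsequences, the leak thus begins at about $n$ digits and is complete, to leading order, at about $n^2$ digits.

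**Remark.** Both theorems also hold generically among all admissible $g$ with the $C^1$ topology, that is, for $C^2$-generic $f$. The proofs intersect countably many sets that are open for the uniform norm and whose closures in $\mathcal X$ contain every smooth admissible function. Such sets are open and dense in either space.

## 5 Conclusion

For strongly convex $C^2$ losses, a Gaussian surrogate can describe the fluctuations of SGD correctly and still miss almost all the information that the iterate carries about the data. In this class, the Wasserstein comparison used in [1] cannot be replaced by a total variation or KL comparison.

Our perturbation changes the Hessian by $N^{-1+o(1)}$ at spatial scale $\exp(-N^{1+o(1)})$, which explains the restriction $s<1$. We do not prove that this regularity threshold is optimal. We also make no claim about almost every real step size or almost every real training set.

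## Appendix A. Proofs

### Proof of Lemma 1

*Proof.* (1): Suppose two families of update maps, coupled through the same draws, differ uniformly by at most $\eta$. The essential supremum $\Delta$ of the distance between their stationary chains satisfies $\Delta\le\kappa\Delta+\eta$. Hence $\Delta\le2\eta/\alpha$, which gives every assertion.

(2): Let $u_-<u_+$ be atoms of mass at least $q$, and let $\Delta$ now be $\alpha$ times the smallest gap in $U$. By monotonicity, $\Phi_{u_+}^j(x)-\Phi_{u_-}^j(x)\ge\Delta$ for all $j\ge1$. Fix $j$ with $6\kappa^j\le\Delta/2$. The two images $\Phi_{u_\pm}^j(\Theta)$ are then at distance at least $\Delta/2$.

Let $\Omega(t)$ be the largest stationary mass of an interval of length $t$. An interval of length $t<\Delta/2$ misses one of these two images. Its preimage under any composition of $j$ updates is an interval of length at most $2^jt$. Stationarity gives
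$$\Omega(t)\le(1-q^j)\,\Omega(2^jt).$$
Iterating yields $\Omega(t)\le Ct^c$ for some $c>0$. Choose $k\ge\max\{3,3/c\}$.

(3): With $\varphi$ denoting characteristic functions,
$$\varphi_{P_{g,\mu}}(t)=\varphi_\mu(\alpha t)\int e^{it(x-\alpha g(x))}\,dP_{g,\mu}(x).$$
The integral is nonzero near $t=0$, so $P_{g,\mu}$ determines $\varphi_\mu$ there. By analyticity it determines $\mu$. For a minibatch law, $\varphi_\mu(t)=\varphi_{\nu_S}(t/b)^b$. Taking the continuous root that equals $1$ at zero determines $\nu_S$ in the same way. □

### Proof of Lemma 2

*Proof.* (1): Put $e_t=\theta_t-\theta_S^*$. Stationarity gives $\mathbb Ee_0^2\le\kappa^2\mathbb Ee_0^2+\alpha^2$, so $\mathbb Ee_0^2\le2\alpha$. Let $\bar e_t$ be the stationary solution of
$$\bar e_{t+1}=(1-\alpha H_S)\bar e_t+\alpha(u_t-\bar z).$$
For every $\eta>0$, differentiability gives $|g(\theta_0)-\bar z-H_Se_0|\le\eta|e_0|+C_\eta e_0^2$. Subtracting the two recursions, we get
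$$\mathbb E|e_0-\bar e_0|\le2\eta\sqrt{2\alpha}+4C_\eta\alpha.$$
Thus $\mathbb E|e_0-\bar e_0|=o(\sqrt\alpha)$.

The variable $\bar e_0/\sqrt\alpha$ is a sum of independent centered terms of size $O(\sqrt\alpha)$, and $\bar e_0$ has the variance of $\hat P_S$. Lindeberg's theorem gives weak convergence after scaling. Bounded second moments upgrade this to $W_1$.

(2): By Hoeffding's inequality, with the stated probability we have $s_S^2\ge s_0^2/2$ and $(\bar z-\mathbb Ez)^2\le2\log(2/\eta)/n$. Both Gaussian variances are then comparable to $\alpha/b$, and the means differ by at most $2|\bar z-\mathbb Ez|$. Substitute these bounds into the formula for the KL divergence between two Gaussians. □

### Proof of Lemma 3

*Proof.* Let $\phi=w/(w^2+\delta^2)$. Since $\phi(y+1/2)=-\phi(y)$, it has a primitive $V$ on $\mathbb T$, which we normalize by $V(0)=0$. The function $w$ is a sinusoid of amplitude $\sqrt{1+a^2}$, and $|\phi|\le\min\{1/|w|,1/\delta\}$. Therefore
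$$\|V\|_\infty\le C\log(1/\delta),\qquad\|\phi\|_\infty\le1/\delta,\qquad\|\phi'\|_\infty\le C/\delta^2.$$

Consider the remainder $V(y_1)-V(y_0)-\varepsilon\phi(y_0)v(\theta_0,y_0)$. It is $O(\varepsilon^2/\delta^2)$ when $y_1=y_0+\varepsilon v(\theta_0,y_0)$, and it is always $O(\log(1/\delta))$. Since $\mathbb EV(y_1)=\mathbb EV(y_0)$,
$$\big|\mathbb E[\phi(y_0)v(\theta_0,y_0)]\big|\le C\Big(\frac\varepsilon{\delta^2}+\frac{\beta\log(1/\delta)}\varepsilon\Big). \tag{3}$$

Next let $h(y)=\phi(y)\cos2\pi y$. The same two cases give
$$\mathbb E|h(y_1)-h(y_0)|\le C(\varepsilon/\delta^2+\beta/\delta).$$
Contraction and the Markov property give
$$\big|\mathbb E[\psi(\theta_0)-a\mid\theta_j,\ j\le-t]\big|\le6\operatorname{Lip}(\psi)\kappa^t.$$
Write
$$h(y_0)=h(y_{-T})+\sum_{t=0}^{T-1}\big(h(y_{-t})-h(y_{-t-1})\big).$$
Multiply by $\psi(\theta_0)-a$, condition each term on the past that determines it, and let $T\to\infty$. This gives
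$$\big|\mathbb E[(\psi(\theta_0)-a)h(y_0)]\big|\le C(\varepsilon/\delta^2+\beta/\delta). \tag{4}$$

Finally, $\phi w=\phi v+(\psi-a)h$. The left side is nonnegative, and is at least $1/2$ when $|w|>\delta$. Combining (3) and (4) with $\varepsilon\le\delta$ proves the lemma. □

### Proof of Proposition 1

*Proof.* Constants may depend on $g,\alpha,U,q,\psi$, but not on $N$ or $\Pi$. Take $k$ from Lemma 1(2), and a positive integer $m_0$ with $m_0\alpha U\subset\mathbb Z$. Set
$$m=m_0\lceil\log^2N\rceil,\qquad\rho=N^{-k},\qquad\varepsilon=\frac{\log^2N}N,\qquad\delta=\frac{\log^2N}{\sqrt N},$$
$$D=m^2(m!)^N,\qquad L=D^{k+1},\qquad M=L^k.$$
For large $N$ we have $m\le N\le D$ and
$$\log M\le Cm^2N\le CN\log^4N. \tag{5}$$
We call the intervals $[j/L,(j+1)/L)$ *cells*.

**Step 1: a reference chain that is mostly affine.** Let $F(x)=x-\alpha g(x)$. Define a continuous piecewise affine function $F_*$ by $F_*(0)=\lfloor mF(0)\rfloor/m$ and the slopes
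$$\lambda(x)=\frac{\lfloor mF'(j/m)\rfloor}m,\qquad x\in[j/m,(j+1)/m).$$
Its intercepts lie in $m^{-2}\mathbb Z$. For large $N$, its slopes lie in $(1/2,1)$, and adjacent slopes differ by at most $C/m$.

Extend $F_*$ affinely beyond $\Theta$, and let $F_0(x)$ be its average over $[x-\rho,x+\rho]$. Then $F_0$ is $C^1$ and equals $F_*$ at distance at least $\rho$ from $m^{-1}\mathbb Z$. Moreover,
$$\|F_0-F\|_{C^1}\le C/m,\qquad\operatorname{Lip}(F_0'-F')\le C/(m\rho).$$
By (2), $[F_0'-F']_s\le C(\log N)/m\to0$. Thus $g_0(x)=(x-F_0(x))/\alpha$ tends to $g$ in $\mathcal X$, and is admissible for large $N$.

Draw $\mu\sim\Pi$, and let $(X_t)$ be the stationary chain for $g_0$ and $\mu$. By Lemma 1(2), the event
$$\operatorname{dist}(X_0,m^{-1}\mathbb Z)>2\rho,\qquad\operatorname{dist}(X_t,L^{-1}\mathbb Z)>3/M\quad(t=0,1) \tag{6}$$
fails with probability at most $CmN^{-3}+CL^{-2}\le C/N$. On this event,
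$$X_1=\lambda X_0+c,\qquad\lambda=\lambda(X_0),\qquad c\in m^{-2}\mathbb Z. \tag{7}$$

**Step 2: choosing a frequency at each point.** Let
$$\mathcal A=\Big\{m^2\prod_{\ell\le m,\ \ell\text{ prime}}\ell^{\,j_\ell}:\ 0\le j_\ell<N\Big\}.$$
Every element of $\mathcal A$ divides $D$. Multiplication by $\lambda=i/m$, where $1\le i\le m$, changes the prime exponents by amounts whose absolute values sum to at most $2\log_2m$. Hence
$$\#\{\xi\in\mathcal A:\lambda\xi\notin\mathcal A\}\le\frac{2\log_2m}N\,|\mathcal A|. \tag{8}$$

*Claim.* There is a function $\xi:\Theta\to\mathcal A$, constant on cells, such that
$$\xi(X_0)=\lambda(X_0)\,\xi(X_1) \tag{9}$$
holds together with (6), with probability at least $1-C(\log m)/N$.

*Proof of claim.* Divide $\mathbb T$ into the arcs $[jD^{-k},(j+1)D^{-k})$. Order them uniformly at random, independently of $\mu$ and the chain. Let $\xi(x)$ be the element $\xi\in\mathcal A$ for which $\xi x\bmod1$ lies in the earliest arc, breaking ties by the smallest $\xi$. This function is constant on cells, because every $\xi$ divides $D$ and $L=D\cdot D^k$.

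Call $x$ *separated* if the points $\xi x\bmod1$, for $\xi\in\mathcal A$, lie in distinct arcs. A point of $\Theta$ that is not separated is within $D^{-k}$ of a fraction with denominator at most $D$. There are $O(D^2)$ relevant fractions. By Lemma 1(2), both $X_0$ and $X_1$ are separated except with probability $CD^2D^{-3}\le C/N$.

Fix a realization of the chain for which (6) holds and both points are separated. Let $E_t$ be the set of $|\mathcal A|$ arcs occupied by the points $\xi X_t$. By (7),
$$\xi X_1\equiv\lambda\xi X_0\pmod1\qquad(\xi\in\mathcal A).$$
When $\lambda\xi\in\mathcal A$, call the arc containing this point *shared*. It belongs to both $E_0$ and $E_1$.

If the earliest arc of $E_0\cup E_1$ is shared, then (9) holds. By (8), at most $4|\mathcal A|(\log_2m)/N$ arcs of the union are not shared. So the conditional probability that (9) fails is at most $4(\log_2m)/N$. Averaging shows that some deterministic ordering satisfies the claim. Fix that ordering.

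**Step 3: the perturbation.** Define
$$y(x)=M\xi(x)x\bmod1,\qquad d_N(x)=\tan2\pi y(x),$$
and set $d_N=0$ at poles and outside $\Theta$. On each cell, $y$ winds around $\mathbb T$ a positive integer number of times at constant speed. This proves assertion (2).

Choose a smooth function $\zeta$ with values in $[0,1]$ that vanishes within $1/M$ of $L^{-1}\mathbb Z$, equals $1$ at distance at least $2/M$ from it, and satisfies $|\zeta^{(j)}|\le CM^j$ for $j=1,2$. With $v$ as in Lemma 3, put
$$r(x)=\frac{\varepsilon\,\zeta(x)\lambda(x)}{M\xi(x)}\,v(x,y(x)),\qquad g_N=g_0-\frac r\alpha.$$
Both $\lambda$ and $\xi$ are constant on cells, so $r$ is smooth. On each cell,
$$|r^{(j)}|\le C\varepsilon(M\xi)^{j-1}\qquad(j=0,1,2).$$
In particular $\|r\|_{C^1}\to0$. By (2) and (5), for every $s<1$,
$$[r']_s\le C\varepsilon\log^s(MD)\le C\,\frac{\log^2N}N\,(N\log^4N)^s\longrightarrow0.$$
This proves assertion (1), and shows that $g_N\in\mathcal G$ for large $N$.

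**Step 4: the motion of the phase.** Let $(\theta_t)$ be the stationary chain for $g_N$, driven by the same noise as $(X_t)$. By Lemma 1(1), for large $N$,
$$|\theta_t-X_t|\le C\varepsilon/M\le1/M\le\rho.$$
Suppose (6) and (9) hold. Then $\theta_t$ and $X_t$ lie in the same cell for $t=0,1$. Also $\zeta(\theta_0)=1$, and $\theta_0$ lies in the same affine piece of $F_0$ as $X_0$. Thus $\theta_1=\lambda\theta_0+c+r(\theta_0)$, with $\lambda,c$ as in (7). Modulo $1$,
$$
\begin{aligned}
y(\theta_1)&=M\xi(\theta_1)\big(\lambda\theta_0+c+r(\theta_0)\big)\\
&=y(\theta_0)+\varepsilon\,v(\theta_0,y(\theta_0)),
\end{aligned}
$$
because $\lambda\xi(\theta_1)=\xi(\theta_0)$ and $\xi(\theta_1)c\in\mathbb Z$.

Apply Lemma 3 conditionally on $\mu$, with $a=\int\psi\,dP_{g_N,\mu}$. The average of $\beta$ under $\Pi$ is at most $C(\log m)/N$. Therefore
$$\mathbb P\big(|w(y(\theta_0))|>\delta\big)\le C\Big(\frac1{\log^2N}+\frac{\log m}{\log N}\Big)\longrightarrow0.$$

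Now suppose that (6) holds, that $|w(y(\theta_0))|\le\delta$, and that $|x-\theta_0|\le e^{-N\log^5N}$. By (5), this distance is at most $M^{-2}$ for large $N$. Hence $x$ is in the cell of $\theta_0$, and their phases differ by at most $D/M\le\delta$. It follows that $|w(y(x))|\le C\delta$.

The inequality $1\le|w(y)|+(1+|a|)|\cos2\pi y|$ then bounds $|\cos2\pi y(x)|$ away from zero. Dividing $w(y(x))$ by this cosine gives $|d_N(x)-a|\le C\delta$, which is assertion (3). □

### Proof of Theorem 1

*Proof.* Let $\mathcal Q$ be the countable set of finitely supported laws on $[-1,1]$ with rational atoms and rational weights. It contains every minibatch law in the theorem. Let $\Lambda$ be the uniform law on $\Theta$.

Fix a rational $\alpha$, an integer $j\ge1$, and distinct $\mu_1,\mu_2\in\mathcal Q$ that are not point masses. Let $\mathcal O$ be the set of $g\in\mathcal G$ such that
$$d_{\rm TV}(P_{g,\mu_1},P_{g,\mu_2})>1-\frac1j,\qquad d_{\rm TV}(P_{g,\mu_1},\Lambda)>1-\frac1j.$$
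This set is open, by Lemma 1(1) and weak lower semicontinuity of total variation.

To prove density, take a smooth admissible $g$. By Lemma 1(3), some smooth $\psi$ has different integrals under $P_{g,\mu_1}$ and $P_{g,\mu_2}$. Apply Proposition 1 with $\Pi$ uniform on $\{\mu_1,\mu_2\}$, and put
$$a_{i,N}=\int\psi\,dP_{g_N,\mu_i},\qquad B_{i,N}=\Big\{x\in\Theta:|d_N(x)-a_{i,N}|\le\frac{C\log^2N}{\sqrt N}\Big\}.$$
The two sequences $a_{i,N}$ have distinct limits, so $B_{1,N}$ and $B_{2,N}$ are eventually disjoint. Proposition 1 gives $P_{g_N,\mu_i}(B_{i,N})\to1$. It also gives $\Lambda(B_{i,N})\to0$, since the Cauchy density is bounded. Hence $g_N\in\mathcal O$ for large $N$, and $\mathcal O$ is dense.

Intersect these sets over all $\alpha,j,\mu_1,\mu_2$. By Baire's theorem the intersection is a dense $G_\delta$. For $g$ in it and each rational $\alpha$, the stationary laws considered so far are singular and pairwise mutually singular. They have no atoms, by Lemma 1(2). The remaining noise laws $\delta_u$ give distinct point masses at $g^{-1}(u)$. So both singularity properties hold for the whole family $\{P_{g,\mu}:\mu\in\mathcal Q\}$.

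For each pair of laws choose disjoint Borel carriers. For each law, intersect its countably many chosen carriers with a Lebesgue-null carrier. The resulting sets are pairwise disjoint and have full measure for their respective laws. For fixed $b$, Lemma 1(3) lets us index the relevant sets by $\nu_S$. □

### Proof of Corollary 1

*Proof.* (1): The law of $\theta$ depends on $S$ only through $\nu_S$, and $\theta$ determines $\nu_S$ almost surely. Hence $I(S;\theta)=\operatorname{Ent}(\nu_S)$. Data processing gives
$$D_{\rm KL}(P_S\|\pi)\ge-\log\pi(A_{\nu_S}),\qquad\text{where }\sum_\nu\pi(A_\nu)\le1. \tag{10}$$
Gibbs' inequality now gives the bound in expectation. The last assertion follows from $\operatorname{Ent}(S)\le\operatorname{Ent}(\nu_S)+\log n!$.

(2): By (10), at most $e^t$ empirical distributions can have $D_{\rm KL}(P_S\|\pi)<t$. Each occurs with probability at most $n!/J^n\le(n/J)^n$. Take $t=n\log(J/n)-\log(1/\eta)$. □

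### Proof of Corollary 2

*Proof.* Let $\mathbf H\mathbf v_0=h\mathbf v_0$ with $\|\mathbf v_0\|=1$. Choose $g$ as in Theorem 1 and $C^1$-close to $x\mapsto hx$. Extend it to $\mathbb R$ by keeping $g'$ constant beyond each end of $\Theta$.

Fix a rational $\alpha$, a batch size $b$, and two rational training sets with different empirical distributions. Consider the unit vectors $\mathbf v$ for which the projected data $\langle\mathbf v,\mathbf z_i\rangle$ give singular and mutually singular scalar stationary laws. These vectors form a $G_\delta$ set, by Lemma 1(1). By Theorem 1, the set contains every rational unit vector that separates the finitely many distinct data points. Rational points are dense on the sphere, so the set is dense.

By Baire's theorem, some $\mathbf v$ arbitrarily close to $\mathbf v_0$ works for all these countably many choices. Conjugate $\mathbf H$ by a small rotation to obtain $\mathbf H'$ with $\mathbf H'\mathbf v=h\mathbf v$, and set
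$$f(\boldsymbol\theta)=\tfrac12\boldsymbol\theta^\top\mathbf H'\boldsymbol\theta+\int_0^{\langle\mathbf v,\boldsymbol\theta\rangle}(g(x)-hx)\,dx.$$
If the approximations are close enough, $\nabla^2f$ is uniformly within $\eta$ of $\mathbf H$. Its spectrum lies in $(1/2,2)$, so SGD has a unique stationary law. The projection $\langle\mathbf v,\boldsymbol\theta_t\rangle$ follows (1) with the projected data. Choose disjoint null carriers for the scalar laws as before, and take their preimages under this projection. □

### Proof of Theorem 2

*Proof.* Write $\sigma=e^{-n^\gamma}$ and $Y=\theta+\sigma Z$.

(1): Let $\mathbf u$ be the last $T=\lceil4n^\gamma/\alpha\rceil$ samples used by the stationary chain. Given $\mathbf u$, the iterate is within $6\kappa^T$ of a point determined by $\mathbf u$. Compare $Y$ with a Gaussian of variance $\sigma^2$ centered at that point. Convexity of KL divergence gives
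$$I(S;Y)\le I(S;\mathbf u)+\frac{18\kappa^{2T}}{\sigma^2}\le I(S;\mathbf u)+18e^{-2n^\gamma}.$$

Given $S$, the entries of $\mathbf u$ are independent signs with mean $\bar z$. For any function $\tilde z$ of $S$ with values in $(-1,1)$, bounding KL divergence by $\chi^2$ divergence gives
$$I(S;\mathbf u)\le\operatorname{Ent}(\tilde z)+T\,\mathbb E\frac{(\bar z-\tilde z)^2}{1-\tilde z^2}. \tag{11}$$
Taking $\tilde z=0$ bounds this by $T/n$, which settles the case $\gamma<1$.

For $\gamma\ge1$, obtain $\tilde z$ by clipping $\bar z$ to $[-1/2,1/2]$ and rounding toward zero to a multiple of $T^{-1/2}$. The last term of (11) is at most $C(1+Te^{-n/8})$, which is bounded. An integer variable with second moment at most $R$ has entropy at most $\frac12\log(1+R)+C$. Applying this to $\sqrt T\tilde z$ gives
$$I(S;\mathbf u)\le\tfrac12\log(1+T/n)+C.$$
Applying it to $n\bar z$ gives $I(S;\mathbf u)\le\operatorname{Ent}(\bar z)\le\frac12\log n+C$. The smaller of these two bounds proves (1).

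(2): Fix a rational $\alpha$, a rational $\gamma>1$ and a smooth admissible $g$. Apply Proposition 1 with
$$\psi(x)=x,\qquad U=\{-1,1\},\qquad q=\tfrac14,\qquad N=\lfloor n^\gamma/\log^6n\rfloor,$$
and with $\Pi$ the law of $\nu_S$ conditioned on $|\bar z|\le1/2$. This conditioning event has probability $1-o(1)$.

For the loss $g_N$, let $a(z)$ be the stationary mean when the sampled signs have mean $z$. If $z<z'$, couple the signs monotonically. Then the stationary iterates satisfy $\theta\le\theta'$. Taking expectations in (1) gives $\mathbb Eg_N(\theta)=z$ and $\mathbb Eg_N(\theta')=z'$, so
$$z'-z\le2\big(a(z')-a(z)\big). \tag{12}$$

Consider the event
$$\mathcal B=\Big\{|d_N(Y)-a(\bar z)|\le\frac{C\log^2N}{\sqrt N}\Big\}.$$
Since $N\log^5N=o(n^\gamma)$, the output noise is within the tolerance of Proposition 1 with probability $1-o(1)$. Thus $\mathcal B$ has probability $p_1=1-o(1)$ under the joint law of $(S,Y)$.

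For fixed $Y$, (12) shows that $\mathcal B$ confines $\bar z$ to an interval of length $n^{-\gamma/2+o(1)}$. The values of $\bar z$ have spacing $2/n$, and each has probability $O(n^{-1/2})$. Under the product of the marginals, $\mathcal B$ therefore has probability
$$p_0\le C\big(n^{(1-\gamma)/2+o(1)}+n^{-1/2}\big)=n^{-\tau(\gamma)+o(1)}.$$
Data processing gives
$$I_n(g_N,\alpha,\gamma)\ge p_1\log(1/p_0)-\log2\ge(\tau(\gamma)-o(1))\log n.$$

Since $g_N\to g$, for every integer $j\ge2$ the set
$$\bigcup_{n\ge j}\big\{g\in\mathcal G:I_n(g,\alpha,\gamma)>(\tau(\gamma)-1/j)\log n\big\}$$
is dense. It is open by Lemma 1(1) and weak lower semicontinuity of mutual information. Intersecting over $j$, rational $\alpha$ and rational $\gamma>1$ proves the lower bound for these parameters.

Finally, $I_n$ is nondecreasing in $\gamma$, and $\tau$ is continuous. The lower bound therefore extends to every $\gamma>1$, and it is trivial at $\gamma=1$. Part (1) gives equality. □
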